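# The Quorum of a Learning Problem: How Many Myopic Bayesians It Takes to Find the Best Action

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scientist who always does what her beliefs recommend may abandon the best action for good. We ask when a community of such scientists avoids this, and how large it must be. The scientists are myopic Bayesians with full-support priors. They succeed if, in every state, each almost surely uses the best action with limiting frequency one. We treat all bandit problems with $K$ actions, finitely many outcomes (each possible in every state), no ties between actions, and a Polish set of states. A finite community can succeed if and only if the problem contains no *trap*, a simple topological obstruction. In that case $K$ members suffice, and $K-1$ can be necessary. A second condition determines when success requires disagreement about which hypotheses have probability zero. With two actions, the least size is one, two, or infinite, and we determine which.

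---

Mayo-Wilson, Zollman, and Danks (2011) showed that methods which fail in isolation can succeed together, and that methods which succeed in isolation can fail together. Their evidence for this Independence Thesis consists of rules of thumb, such as returning to a favorite theory on a fixed schedule. They also raise two larger possibilities. The merits of Bayesian conduct might not carry over from individuals to groups. And the norms of a community might go so far as to require methods that would be unreliable alone.

Existing work gives little hope to small Bayesian communities. A lone Bayesian can settle forever on an inferior action (Rothschild 1974; Easley and Kiefer 1988). Finite networks do the same in simulations (Zollman 2007, 2010). General failure theorems are known for myopic agents, including agents with correlated priors (Banihashem et al. 2023), and for agents who plan a few steps ahead (Banihashem, Collina, and Slivkins 2026). The classical guarantee of success, due to Bala and Goyal (1998), uses infinitely many agents.

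The closest characterization is that of Slivkins, Xu, and Zuo (2025). They study a single greedy algorithm that acts on the best-fitting member of a class of hypotheses. For finite classes, they show that it fails exactly when the truth has a *decoy*, a notion that we borrow. Their result does not say what scientists with different priors can achieve together.

In this article we (i) define the *quorum* of a learning problem, the least size of a reliable community of myopic Bayesians; (ii) determine exactly when it is finite; and (iii) find its largest finite value, for each number of actions, to within one. All results are subject to the assumptions of section 1. They bear on the Independence Thesis in three ways.

First, for Bayesians the word "require" is justified. In many problems, including the ordinary bandit problem with unknown success rates, reliable finite communities exist, and every member of every such community is unreliable alone.

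Second, the results measure how much diversity inquiry needs. A community with more members than there are actions is never needed unless every finite community fails. Yet each finite size is the minimum for some problem. Smith (1982) found a hierarchy of team sizes in formal learning theory, but there a team succeeds if one member does. Here every member must succeed, and the members differ only in their priors.

Finally, we identify the problems in which disagreement must be radical. Agreement about which hypotheses have probability zero guarantees that opinions merge under shared evidence (Blackwell and Dubins 1962). In the problems we identify, it also guarantees that a finite community is unreliable.

## 1. A Model of Bayesian Inquiry

We use the model of Mayo-Wilson et al. (2011). Scientists occupy the vertices of a connected undirected graph, and each has finitely many neighbors. At each stage $t=0,1,2,\dots$, every scientist performs one of $K\ge2$ actions. She then sees her own action and outcome and those of her neighbors. In our running example the scientists are physicians, the actions are treatments, and the outcome is a cure or a failure.

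A *state* is a list $x=(x_1,\dots,x_K)$, where $x_a$ is the distribution of the outcome of action $a$. Each trial produces a fresh, independent draw from that distribution. We write $v_a(x)$ for the expected utility of $a$. A *learning problem* is a nonempty set $\Omega$ of states, representing what is known in advance. We assume the following throughout.

1. Each action has finitely many outcomes, with utilities in $[0,1]$.
2. Each of these outcomes has positive probability in every state.
3. In no state do two actions have the same expected utility. The optimal action in $x$ is written $o(x)$.
4. $\Omega$ is Polish, that is, a countable intersection of open subsets of Euclidean space. Finite, closed, and open sets of states all qualify.

The words "open," "dense," and "interior" are henceforth relative to $\Omega$. The actions may be related to one another in any way.

A *Bayesian* has a prior on $\Omega$ that gives positive probability to every nonempty open set. She updates it by the likelihood of the outcomes she has seen. She then performs an action with greatest posterior expected utility, breaking ties in any way. Thus she is open-minded and myopic. As in Bala and Goyal (1998), she draws no inference from her neighbors' choices. On a complete network there is none to draw, since everyone has the same evidence. Priors are *equivalent* if they have the same null sets.

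A scientist *converges* if, in every state, she almost surely uses the optimal action with limiting relative frequency one. A community is *convergent* if all its members converge. The **quorum** of $\Omega$ is the least size of a convergent community of Bayesians, over all networks and all choices of priors.

This long-run criterion goes back to Robbins (1952). Mayo-Wilson et al. ask instead that the probability of acting optimally at stage $t$ tend to one. For Bayesians, their criterion implies ours (by lemma 1 below), so our negative results hold for both. Our positive results are proved for the frequency criterion only.

## 2. Individual versus Group Convergence

Call a state $x$ a **decoy** if, for $b=o(x)$, there is a state $y$ with $y_b=x_b$ in which $b$ is not optimal. A physician who believes $x$ will prescribe $b$. If the truth is $y$, the results will be just what she expects.

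Decoys need not be fatal, because an open-minded prior may give them probability zero. What matters is whether they fill an open set.

> **Theorem 1.** If the set of decoys has nonempty interior, no finite community of Bayesians with equivalent priors is convergent. In particular, no Bayesian converges in isolation. If it has empty interior, some complete network of $K-1$ Bayesians with equivalent priors is convergent.

When decoys fill an open set, each scientist must give some of them weight. Different scientists might still be susceptible to different decoys. One situation rules this out. A **trap** is a nonempty open set of decoys on which the optimal action and its outcome distribution are constant. Our main result is that traps are the only obstruction.

> **Theorem 2.** If $\Omega$ contains no trap, some complete network of at most $K$ Bayesians is convergent. If $\Omega$ contains a trap, no finite community of Bayesians is convergent, but some countably infinite one is.

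The construction has three ingredients. We first list countably many hypotheses, putting good approximations to high-value states ahead of low-value hypotheses that could mask them. With rapidly decreasing prior weights, the hypotheses favoring an inferior action are then discredited again and again. The only exception occurs when one of them predicts that action's outcomes exactly.

Next, discrediting an action does not ensure that anyone drops it. A physician torn between two rival treatments may keep prescribing a third that she is almost sure is not the best. We therefore bias $K-1$ scientists in different directions, so that they cannot all hedge at once. A last scientist gives probability zero to the exceptional predictions and covers the cases that the others miss.

With two actions these theorems determine the quorum completely. The classification also survives if scientists look ahead and act strategically, as in the games of Bolton and Harris (1999).

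> **Theorem 3.** Let $K=2$. The quorum is one if the set of decoys has empty interior, infinite if there is a trap, and two otherwise.
>
> The same classification holds for finite complete networks of scientists with full-support priors who each maximize their own expected discounted utility, with any discount factors below one. When the quorum is finite, there are priors for a group of that size under which every Nash equilibrium is convergent. No finite group smaller than the quorum has a convergent equilibrium.

For example, let an old and a new treatment have distinct cure rates $p,q\in(0,1)$.

| Prior knowledge | Decoys | Quorum |
|---|---|---|
| $p+q=1$ | None | 1 |
| None | Every state | 2 |
| $\lvert p-1/2\rvert<\varepsilon$ | Include an open set, but no trap | 2 |
| $p=1/2$ | The states with $q<1/2$, which form a trap | Infinite |

Exact knowledge of the old treatment, as in Zollman (2007), therefore defeats every finite community. An arbitrarily small interval of uncertainty about it lets two physicians succeed.

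With more actions, hedging produces every intermediate size.

> **Theorem 4.** For every $n\ge2$, some problem with $n$ states, $n+1$ actions, and binary outcomes has quorum exactly $n$.

So the bound $K-1$ in theorem 1 is sharp. The bound $K$ in theorem 2 is sharp for two actions and within one of sharp in general.

One might suspect that successful priors must be carefully coordinated, or that they need a special network. Say that $\Omega$ has a *plateau* if the outcome distribution of some action is constant on a nonempty open set. Without plateaus, successful pairs are typical in the sense of Baire category.

> **Theorem 5.** Suppose that $\Omega$ has no plateau. There is a residual set of pairs of priors, in the weak topology, with the following property. In any network, two adjacent Bayesians with these priors converge, whatever methods the other scientists use. So does every Bayesian joined to them by a path of Bayesians.

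Consider the ordinary problem of $K$ treatments with unknown, distinct cure rates. Every state is a decoy and there is no plateau. The quorum is therefore two for every $K$: each Bayesian fails alone, and a topologically typical pair succeeds. If the two members each mix a little of the other's prior into their own, the priors become equivalent and the pair fails.

These results concern reliability in all states. The set of states in which a particular individual fails may be small, and we make no claim about the speed of convergence.

## 3. Conclusion

For open-minded myopic Bayesians, and for the problems considered here, two features of a problem govern what a finite community can learn. An open set of decoys defeats every individual and every finite group with equivalent priors. A trap defeats every finite group. Between the two lie problems that Bayesians can solve only together, and in finite groups only by disagreeing about what has probability zero.

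We leave open whether a quorum of $K$ occurs when $K\ge3$. We also leave open whether the positive results extend to the stagewise criterion, to ties, or to infinitely many outcomes.

## Appendix

### Proofs of Theorems

The true state is $\omega$. Distances between distributions are $\ell^1$ distances, and $\|x-y\|=\max_a\|x_a-y_a\|$. Thus $|v_a(x)-v_a(y)|\le\|x_a-y_a\|$. The set $\Omega_c=\{x:o(x)=c\}$ is open. Define the *loss* and the *gap* by

$$r_a(x)=v_{o(x)}(x)-v_a(x),\qquad g(x)=\min_{a\ne o(x)}r_a(x)\in(0,1].$$

A Bayesian minimizes posterior expected loss. A *fiber* is a closed set of the form $\{x\in\Omega:x_b=p\}$.

A scientist's *record* consists of the number $n_a$ of trials of each action that she has seen and their empirical distribution $e_a$. Up to a constant factor, its likelihood is $\ell=\prod_a\ell_a$, where $\ell_a(x)=\exp(-n_a\mathrm{KL}(e_a\|x_a))\le1$. We write $\pi_t$ for the update of $\pi$ on the record at stage $t$.

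Estimates (1)–(5) and four lemmas are proved in the next section. By lemma 1, a connected community of Bayesians almost surely has a *consensus action*, which every member uses with limiting frequency one.

**Proof of theorem 1.** Suppose that a nonempty open set $U$ consists of decoys and that the priors are equivalent. Each prior gives $U$ positive probability. By lemma 2(a), some state of $U$ is secure for all of them. By lemma 2(c), the community is not convergent.

For the second part we prove a claim that will be used again.

*Claim. Let $S$ be dense in $\Omega$. There are $K-1$ equivalent full-support priors with the following property. Take a finite complete network of Bayesians that includes scientists with these priors. Let $b\ne o(\omega)$, and suppose that no $x\in S\cap\Omega_b$ has $x_b=\omega_b$. Then almost surely $b$ is not the consensus action.*

Apply lemma 4 to $S$, and lemma 3 to the resulting sets, to obtain a prior $\pi$ and times $T_j$. Put $M=2K$. For $i=1,\dots,K-1$, give scientist $i$ the prior proportional to $w_i\pi$, where

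$$w_i(x)=\begin{cases}M^2/g(x)&\text{if }o(x)=i,\\ M/r_i(x)&\text{if }o(x)=K,\\ 1&\text{otherwise.}\end{cases}$$

Since $1\le w_i\le M^2/g$, these priors are well defined, are equivalent, and have full support. Everyone has the same record, and scientist $i$ minimizes $R_i(a)=\int w_ir_a\,d\pi_t$.

Suppose that $b$ is the consensus action. Then $n_b(t)\ge t/2$ eventually. By lemmas 3 and 4, there are infinitely many $j$ such that

$$\int_{\Omega_b}g^{-1}\,d\pi_t<M^{-2}\qquad\text{for all }t\in[T_j,2T_j).$$

At such a stage $\pi_t(\Omega_b)<1/K$, so some $c\ne b$ has $\pi_t(\Omega_c)\ge1/K$.

If $c<K$, then $R_c(b)\ge M^2/K=2M$, whereas $R_c(c)\le M$. So scientist $c$ does not use $b$.

If $c=K$, then $b<K$ and $R_b(b)\ge M/K=2$, whereas

$$R_b(K)\le1+M^2\int_{\Omega_b}g^{-1}\,d\pi_t<2.$$

So scientist $b$ does not use $b$.

Thus someone avoids $b$ at every stage of infinitely many intervals $[T_j,2T_j)$. This contradicts consensus on $b$ and proves the claim.

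If the decoys have empty interior, let $S$ be the set of all other states. Any $x\in\Omega_b$ with $x_b=\omega_b$ and $b\ne o(\omega)$ is a decoy. So the claim excludes every suboptimal consensus action. QED

**Proof of theorem 2.** Suppose first that there is no trap.

*Choosing $S$.* We show that every nonempty open set $U$ contains a state $x$ that either is not a decoy or has a nowhere dense fiber $\{y:y_{o(x)}=x_{o(x)}\}$. We may assume that $U\subseteq\Omega_b$ and that $U$ consists of decoys. The fibers for action $b$ are disjoint, so only countably many have nonempty interior. Each meets $U$ in a nowhere dense set, since otherwise $U$ would contain a trap. By Baire's theorem these fibers do not cover $U$, and any remaining point will serve.

Choosing one such point in each member of a countable base gives a countable dense set $S$. Take the $K-1$ scientists that the claim supplies for $S$. Call $(b,p)$ *exceptional* if some decoy $x\in S\cap\Omega_b$ has $x_b=p$. By the claim, a suboptimal $b$ can be the consensus action only if $(b,\omega_b)$ is exceptional. If there are no exceptional pairs, we are done.

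*The last scientist.* The fibers of the exceptional pairs are countably many and nowhere dense. So the complement $S'$ of their union is dense. List the triples $(b,p,c)$, with $(b,p)$ exceptional and $c$ an action, so that each occurs infinitely often.

Let $F_0$ consist of one point of $S'$. If the $j$th triple is $(b,p,c)$, choose $\delta_j\in(0,1/j]$ with

$$\|x_b-p\|\ge\delta_j\quad\text{for all }x\in F_{j-1}.$$

Form $F_j$ by adding to $F_{j-1}$ a finite subset of $S'\cap\Omega_c$ that comes within $\delta_j^2$ of every point of $\Omega_c$. The union of the $F_j$ is dense. Add to the complete network a scientist with the prior $\pi'$ that lemma 3 gives for these sets, and let $T'_j$ be the corresponding times.

Suppose that the consensus action is $b\ne c=o(\omega)$, with $(b,\omega_b)$ exceptional. Consider the infinitely many $j$ whose triple is $(b,\omega_b,c)$. Some $y\in F_j$ is within $\delta_j^2$ of $\omega$. Every $x\in F_j\setminus\Omega_c$ belongs to $F_{j-1}$, so $\|x_b-\omega_b\|\ge\delta_j$. By lemma 3, uniformly for $t\in[T'_j,2T'_j)$,

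$$\pi'_t(\Omega\setminus\Omega_c)\big/\pi'_t(\{y\})\longrightarrow0.$$

Her expected loss from $c$ is at most the numerator. Her expected loss from $b$ is at least $r_b(y)$ times the denominator, and $r_b(y)\to r_b(\omega)>0$. So she avoids $b$ throughout infinitely many of these intervals, a contradiction. The community is convergent.

*Traps.* If there is a trap, lemma 2(b) and (c) show that no finite community is convergent.

For the infinite community we adapt the argument of Bala and Goyal (1998). Fix a full-support prior $\pi$. Arrange scientists on an infinite path, one for each $k\ge1$ and each $c$ with $\Omega_c\neq\emptyset$. Give them the priors

$$\pi^{c,k}=(1-1/k)\,\pi(\cdot\mid\Omega_c)+\pi/k.$$

Let $c=o(\omega)$ and $\varepsilon=1/(2K+1)$. Every neighborhood $B$ of $\omega$ has $\pi^{c,k}(B)\ge\pi(B\cap\Omega_c)>0$. Hence, given $\eta>0$, there is $t_0\ge1/\varepsilon$ such that, for every $k$, the time $\tau$ of lemma 1(a) for scientist $(c,k)$ satisfies $P(\tau\le t_0)\ge1-\eta$.

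Only finitely many records can occur before $t_0$. At each of them, $c$ is uniquely best under $\pi(\cdot\mid\Omega_c)$. So for large $k$, scientist $(c,k)$ uses $c$ at every stage before $t_0$.

On $\{\tau\le t_0\}$, the induction in the proof of lemma 1(b), with $\gamma=1$, gives $n_c(t)\ge\varepsilon t$ for all $t\ge t_0$. By that proof, $c$ is then the consensus action. Since $\eta$ is arbitrary, the consensus action is almost surely optimal. QED

**Proof of theorem 3.** The first paragraph follows from theorems 1 and 2.

Consider an equilibrium and a history of positive probability. Let $R$ be a scientist's posterior expected loss and $\beta$ her discount factor. Any continuation beginning with $a$ has expected discounted loss at least $R(a)$. Using the other action $a'$ forever has expected discounted loss $R(a')/(1-\beta)$. She therefore avoids $a$ whenever $R(a')/R(a)<1-\beta$.

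The proofs for finite communities use myopia only to conclude that an action is avoided. When $K=2$, the ratio $R(a')/R(a)$ tends to zero in each place where they do so.

- In lemmas 1(a) and 2(c), the posterior concentrates on states where the better action has loss zero and the worse has loss at least $\Delta/3$.
- In the claim, let $y$ be the point supplied by lemma 4. Then $R_1(b)\ge r_b(y)\pi_t(\{y\})$ and $R_1(o(\omega))\le M^2\int_{\Omega_b}g^{-1}d\pi_t$, so lemma 3 applies.
- For the last scientist in theorem 2, the ratio was bounded explicitly.

Those proofs therefore apply to every equilibrium. QED

**Proof of theorem 4.** The states are $1,\dots,n$. Action $n+1$ is safe: it succeeds with probability $1/2$ in every state. A risky action $c\le n$ succeeds with probability $1/2+\varepsilon$ in state $c$, and with probability $1/2-(2+c)\varepsilon$ in every other state. Put

$$\lambda_c=\frac{1/2-\varepsilon}{1/2+(2+c)\varepsilon}<1.$$

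Choose $\varepsilon>0$ so small that all these probabilities lie in $(0,1)$ and $\lambda_c^n>1/2$ for every $c$. There are no ties and no decoys. By theorem 1, $n$ Bayesians suffice.

Now take any network of fewer than $n$ Bayesians. Consider a history in which all risky trials so far have failed. A scientist's unnormalized weight on state $c$ is its prior probability, multiplied by $\lambda_c$ for each failure of $c$ that she has seen. These weights never increase.

She uses $c$ only if state $c$ has posterior probability at least $3/4$, because otherwise the safe action is better. Its weight is then at least three times that of any other state. She sees fewer than $n$ failures of $c$ at that stage. So afterward $c$ is still her unique most probable state, and it remains so until someone uses $c$ again.

As in an ascending auction (Demange, Gale, and Sotomayor 1986), assign each risky action that has been tried to one of its most recent users. A scientist has at most one unique most probable state, so this assignment is injective. Hence some risky action is still untried, and its state retains its prior weight for everyone.

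Let $\kappa>0$ be the least prior probability that anyone gives any state. A scientist who has already used $c$ on $m\ge1$ occasions can use it again only if $\lambda_c^m\ge\kappa$. So there is a constant $D$ such that, whenever all earlier risky trials have failed, at most $D$ risky trials occur up to and including the current stage.

With positive probability, none of the first $D$ risky trials succeeds. Everyone then eventually uses the safe action forever, although it is optimal in no state. QED

**Proof of theorem 5.** Category arguments about priors go back to Freedman (1965) and, for bandit problems, to Feldman (1991). The space of priors on $\Omega$ is Polish. Full-support priors are residual, because giving positive mass to a fixed nonempty open set is an open and dense condition.

Fix an integer $m\ge1$ and an action $c$. Let $Z$ be the set of states in $\Omega_c$ whose gap and outcome probabilities are all at least $1/m$. Call a pair of records *$T$-admissible* if there are $z\in Z$ and an action $b$ such that both records satisfy

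$$\sum_an_a\le mT,\qquad n_b\ge T/2,\qquad n_a\|e_a-z_a\|^2\le\sqrt T\ \text{ for all }a.$$

Let $U_{m,c}$ consist of the pairs of priors for which some integer $T\ge m$ has the following property. For each $T$-admissible pair, $c$ is uniquely best either for the first prior at the first record or for the second prior at the second record.

For fixed $T$ there are finitely many admissible pairs. The inequalities involved are strict inequalities between integrals of bounded continuous functions. So $U_{m,c}$ is open.

To prove density, we may assume $Z\ne\emptyset$. All fibers are nowhere dense, since there is no plateau. So any pair of priors can be approximated by finitely supported $\rho_0,\rho_1$ such that, for some $\sigma>0$, we have $\|x_a-x'_a\|\ge2\sigma$ for every action $a$ and all atoms $x$ of $\rho_0$ and $x'$ of $\rho_1$.

Let $Y\subseteq Z$ be a finite set coming within $\sigma/(8m)$ of every point of $Z$. Mix the uniform distribution on $Y$ into each $\rho_i$, with an arbitrarily small weight $\theta>0$.

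Take a $T$-admissible pair, with witnesses $z$ and $b$. For at least one $i$, all atoms of $\rho_i$ satisfy $\|x_b-z_b\|\ge\sigma$. For large $T$, (1) bounds their likelihoods at the corresponding record by $e^{-T\sigma^2/16}$. By (2), some $y\in Y$ has likelihood at least $e^{-T\sigma^2/32-2mK\sqrt T}$. For each $a\ne c$, the integral of $(v_c-v_a)\ell$ against the mixed prior is therefore at least

$$\frac{\theta}{m|Y|}e^{-T\sigma^2/32-2mK\sqrt T}-e^{-T\sigma^2/16}.$$

This is positive for large $T$, so $U_{m,c}$ is dense.

Take full-support priors whose pair lies in every $U_{m,c}$, and give them to adjacent Bayesians. By lemma 1, both use some action $b$ with limiting frequency one. Put $c=o(\omega)$, and let $T\ge m$ witness membership in $U_{m,c}$.

For all large $m$, (3) shows that their records are $T$-admissible, with $z=\omega$, at every stage of $[T,2T)$. At each such stage one of them uses $c$. Hence $b=c$. Lemma 1 carries the conclusion along paths of Bayesians. QED

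### Lemmas

Fix $\omega$ and a scientist who sees at most $d$ trials per stage. We may suppose that the outcomes she sees of each action $a$ are read in order from an i.i.d. sequence with law $\omega_a$, called her *tape* for $a$. This does not change the law of the process.

Pinsker's inequality and the $\chi^2$ bound on relative entropy give

$$\ell_a(x)\le\exp(-n_a\|x_a-e_a\|^2/2),\tag{1}$$

$$\ell_a(x)\ge\exp\big(-2m\,n_a(\|x_a-z_a\|^2+\|e_a-z_a\|^2)\big).\tag{2}$$

Inequality (2) holds for any $z$, provided all entries of $x_a$ are at least $1/m$. By the law of the iterated logarithm, almost surely, for all $n$ beyond a threshold depending only on the tapes,

$$n_a\le n\ \Longrightarrow\ n_a\|e_a-\omega_a\|^2\le n^{1/3}.\tag{3}$$

So for such $n$ and for $n_a\le n$, with a constant $C$ and a neighborhood depending only on $\omega$,

$$\ell_a(x)\ge\exp\big(-C(n\|x-\omega\|^2+n^{1/3})\big)\quad\text{for }x\text{ near }\omega,\tag{4}$$

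$$\ell_a(x)\le\exp(-n_a\delta^2/8)\quad\text{if }\|x_a-\omega_a\|\ge\delta\text{ and }n_a\delta^2\ge4n^{1/3}.\tag{5}$$

Let $\Delta>0$ be the least difference between the expected utilities of two actions in $\omega$. The first lemma combines the consistency argument of Schwartz (1965) with a version of Bala and Goyal's principle that neighbors do equally well in the limit.

> **Lemma 1.** Consider a Bayesian with prior $\pi$, whose neighbors use arbitrary methods.
>
> (a) For each $\varepsilon>0$ there is an almost surely finite $\tau$ with the following property. If $t\ge\tau$, $v_a(\omega)<v_b(\omega)$, and $n_a(t),n_b(t)\ge\varepsilon t$, then she does not use $a$ at stage $t$. The time $\tau$ depends only on her tapes, $\omega$, $\varepsilon$, $d$, and a positive lower bound for $\pi(B)$. Here $B$ is a neighborhood of $\omega$ that does not depend on $\pi$.
>
> (b) Almost surely she uses some action with limiting frequency one. Adjacent Bayesians use the same one.

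*Proof.* (a) Put $\delta=\Delta/3$ and $\eta=\varepsilon\delta^2/16$. By (4), a small enough ball $B$ around $\omega$ satisfies $\ell\ge e^{-\eta t}$ on $B$ for large $t$. By (5), the sets $\{\|x_a-\omega_a\|\ge\delta\}$ and $\{\|x_b-\omega_b\|\ge\delta\}$ then each have posterior probability at most $e^{-\eta t}/\pi(B)$. Outside them, $v_b-v_a\ge\Delta/3$. So for large $t$ she strictly prefers $b$ to $a$.

(b) Let $b$ be the best action in $\omega$ among those with $\limsup n_b(t)/t>0$. Choose $\gamma\in(0,1]$ with $n_b(t)\ge\gamma t$ infinitely often. Fix a positive rational $\varepsilon\le\gamma/(2K+1)$. Choose $t_0\ge\max(\tau,1/\varepsilon)$ with $n_b(t_0)\ge\gamma t_0$, and so large that every action $a$ better than $b$ has $n_a(t)<\varepsilon t$ from $t_0$ onward.

We show by induction that $n_b(t)\ge\varepsilon t$ for all $t\ge t_0$. Suppose that this holds at the stages in $[t_0,t)$. At those stages she uses $a\ne b$ only when $n_a<\varepsilon t$. So she makes at most $K(\varepsilon t+1)\le2K\varepsilon t$ such choices, and

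$$n_b(t)\ge\gamma t_0+(t-t_0)-2K\varepsilon t\ge\varepsilon t.$$

The same count bounds the upper frequency of her other actions by $2K\varepsilon$, which is arbitrarily small.

An adjacent Bayesian sees $b$ with positive frequency, so her own limiting action is at least as good as $b$. By symmetry and the absence of ties, the two actions coincide. QED

Call $\omega$ *secure* for $\pi$ if, for each neighborhood $B$ of $\omega$,

$$\inf_n\pi(B\mid X_1,\dots,X_n)>0\quad\text{almost surely},$$

where $X_1,X_2,\dots$ are independent outcomes of the action $o(\omega)$ in state $\omega$.

> **Lemma 2.**
>
> (a) For any prior $\pi$, almost every state under $\pi$ is secure for $\pi$.
>
> (b) A state in a trap is secure for every full-support prior.
>
> (c) If some decoy is secure for all the priors in a finite community of Bayesians, the community is not convergent.

*Proof.* (a) Fix an action $b$ and a member $B$ of a countable base with $\pi(B)>0$. Draw $x$ from $\pi$, and then draw outcomes from $x_b$. The posterior probabilities of $B$ are positive and converge to $P(x\in B\mid X_1,X_2,\dots)$. This limit is almost surely positive on $\{x\in B\}$. Apply Fubini's theorem and intersect over $b$ and $B$.

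(b) Let $\omega$ lie in a trap $U$, and let $b=o(\omega)$. Since $x_b=\omega_b$ on $U$, the posterior probability of $B$ is at least $\pi(B\cap U)/Z_n$, where

$$Z_n=\int\prod_{k\le n}\frac{x_b(X_k)}{\omega_b(X_k)}\,d\pi(x).$$

In state $\omega$ this is a nonnegative martingale, so it is almost surely bounded.

(c) Let $\omega$ be the decoy, let $b=o(\omega)$, and suppose that the community is convergent. We first show the following for each scientist. Almost surely, for all large integers $H$, she avoids $a\ne b$ whenever

$$n_b\ge H,\qquad n_a\ge H,\qquad n_c\le dH\ \text{ for all }c\ne b.\tag{6}$$

Put $\delta=\Delta/3$ and $\eta=\delta^2/32$. By (4), on a small fixed ball $B$ around $\omega$ we have $\prod_{c\ne b}\ell_c\ge e^{-\eta H}$ and $\ell_b\ge e^{-\eta n_b}$ for large $H$.

Let $\rho$ be her prior $\pi$ updated on the outcomes of $b$ alone. By security, $\rho(B)\ge\kappa$ for a random $\kappa>0$ that does not depend on $n_b$. Her full posterior therefore gives any Borel set $E$ probability at most

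$$\kappa^{-1}e^{\eta H}\int_E\prod_{c\ne b}\ell_c\,d\rho.$$

For $E=\{\|x_a-\omega_a\|\ge\delta\}$, the integral is at most $e^{-4\eta H}$, by (5). For $E=\{\|x_b-\omega_b\|\ge\delta\}$, it is at most

$$\rho(E)\le e^{-3\eta n_b}/\pi(B)\le e^{-3\eta H}/\pi(B).$$

Both posterior probabilities tend to zero as $H$ grows. Outside the two sets, $v_b-v_a\ge\Delta/3$. This proves the assertion about (6).

Everyone uses $b$ with limiting frequency one. So at some stage there is an $H$, large enough for all the scientists, such that each has personally used $b$ at least $H$ times and each other action at most $H$ times. Nobody can afterward use another action for an $(H+1)$st time, since the first to do so would have a record satisfying (6). Thus almost surely there are only finitely many trials of actions other than $b$.

Choose $D$ such that, with positive probability in $\omega$, there are at most $D$ such trials. Let $y$ be a state with $y_b=\omega_b$ and $o(y)\ne b$, and let $q>0$ be its least outcome probability. Every finite history with at most $D$ such trials is at least $q^D$ times as likely in $y$ as in $\omega$. Letting the length of the history grow, we find that in $y$, with positive probability, everyone eventually uses $b$ forever. This contradicts convergence. QED

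The next lemma uses widely separated scales, in the manner of Cover (1973).

> **Lemma 3.** Let $F_1\subseteq F_2\subseteq\cdots$ be nonempty finite subsets of $\Omega$, and let $\delta_j\in(0,1]$ tend to zero. There are integers $T_j\to\infty$ and a purely atomic prior $\pi$, whose set of atoms is $\bigcup_jF_j$, such that $\int g^{-1}d\pi<\infty$ and the following holds.
>
> For any state $\omega$ and any scientist, there are $\varepsilon_j\to0$ such that almost surely, for all large $j$: if $T_j\le t<2T_j$, $n_b(t)\ge T_j/2$, and $y\in F_j$ is within $\delta_j^2$ of $\omega$, then
> $$\int_Eg^{-1}\,d\pi_t\le\varepsilon_j\,\pi_t(\{y\}),\qquad\text{where }E=\{x:x\notin F_j\text{ or }\|x_b-\omega_b\|\ge\delta_j\}.$$

*Proof.* Put $\gamma_j=\min_{F_j}g/|F_j|$ and $u_1=1$. Given $u_j$, choose $T_j\ge\delta_j^{-6}$ with $T_j\delta_j^3\ge\log(1/(u_j\gamma_j))$. Set $u_{j+1}=u_j\gamma_je^{-T_j}/2$.

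Let $\pi$ be the normalization of the measure $\nu$ given by

$$\nu(\{x\})=\sum_{j:\,x\in F_j}\frac{u_j\,g(x)}{|F_j|}.$$

The measure $g^{-1}\nu$ has total mass at most $2$, and mass at most $u_j\gamma_je^{-T_j}$ outside $F_j$. Also $\nu(\{y\})\ge u_j\gamma_j$.

Apply (4) and (5) with $n=2dT_j$, noting that $T_j^{1/3}\le T_j\delta_j^4$. For large $j$ and a constant $C'$, we get $\ell(y)\ge e^{-C'T_j\delta_j^4}$. We also get $\ell(x)\le e^{-T_j\delta_j^2/16}$ whenever $\|x_b-\omega_b\|\ge\delta_j$. The required inequality therefore holds with

$$\varepsilon_j=e^{C'T_j\delta_j^4}\Big(e^{-T_j}+2e^{T_j\delta_j^3-T_j\delta_j^2/16}\Big).$$

This tends to zero, because $\delta_j\to0$ and $T_j\delta_j^2\to\infty$. QED

The last lemma orders the hypotheses. Favoring hypotheses with high optimal value is an idea of Kumar and Becker (1982), who bias an estimator by an amount that grows with time. Here the preference is built into a fixed list.

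> **Lemma 4.** Let $S$ be dense in $\Omega$. There are nonempty finite sets $F_1\subseteq F_2\subseteq\cdots\subseteq S$ with dense union, and numbers $\delta_j\in(0,1]$ tending to zero, with the following property.
>
> Let $\omega\in\Omega$ and $b\ne o(\omega)$, and suppose that no $x\in S\cap\Omega_b$ has $x_b=\omega_b$. Then for infinitely many $j$, (i) some $y\in F_j$ is within $\delta_j^2$ of $\omega$, and (ii) every $x\in F_j\cap\Omega_b$ has $\|x_b-\omega_b\|\ge\delta_j$.

*Proof.* Put $V(x)=\max_av_a(x)$. Start with one point of $S$ and proceed in rounds $k=1,2,\dots$. In round $k$, let $F$ be the set of points chosen earlier. Cover $\Omega$ by the open bands

$$B_h=\{x:|V(x)-h/k|<1/k\},\qquad h=0,\dots,k.$$

We choose new points from the lowest band upward. For $h=0,\dots,k$ in turn, take $\delta_{k,h}\in(0,1/k)$ less than half of every nonzero distance $\|x_a-x'_a\|$, where $a$ is any action and $x,x'\in F\cup N_0\cup\dots\cup N_{h-1}$. Then take a finite set $N_h\subseteq S\cap B_h$ that comes within $\delta_{k,h}^2$ of every point of $B_h$.

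We list the new points from the highest band downward. For $h=k,\dots,0$ in turn, append to the sequence the set $F\cup N_k\cup\dots\cup N_h$, with the number $\delta_{k,h}$. The resulting sets increase and have dense union, and the numbers tend to zero.

Fix $\omega$ and $b$ as in the statement, and put $D=r_b(\omega)>0$. In each round $k>4/D$, choose $h$ with $\omega\in B_h$, and consider the entry $(k,h)$. It satisfies (i).

Any $x\in\Omega_b$ belonging to $N_h\cup\dots\cup N_k$ has

$$v_b(x)=V(x)>V(\omega)-2/k>v_b(\omega)+D/2.$$

Hence $\|x_b-\omega_b\|>D/2>\delta_{k,h}$. To establish (ii), it remains to check the points of $F$.

Let $\rho_k$ be the least value of $\|x_b-\omega_b\|$ among the points of $\Omega_b$ chosen through round $k$, or infinity if there are none. By hypothesis $\rho_k>0$, and the sequence is nonincreasing. We need $\rho_{k-1}\ge\delta_{k,h}$ for infinitely many $k$. This is immediate unless $\rho_k\to0$.

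In that case $\rho_k<\rho_{k-1}<D/2$ for infinitely many $k$. For such a $k$, let $x\in F$ attain $\rho_{k-1}$ and let $x'$ attain $\rho_k$. The point $x'$ is new in round $k$. Since $\|x'_b-\omega_b\|<D/2$, it lies in $N_0\cup\dots\cup N_{h-1}$. Moreover $x_b\ne x'_b$. The choice of $\delta_{k,h}$ now gives

$$2\delta_{k,h}<\|x_b-x'_b\|\le\rho_{k-1}+\rho_k<2\rho_{k-1},$$

as required. QED
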